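# The echo state property for any input in large i.i.d. reservoirs up to spectral radius 0.789

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network has the *echo state property* (ESP) if it forgets its initial state. Diagonal Schur stability of the weight matrix guarantees the ESP for any input. For large Gaussian reservoirs this condition fails above spectral radius $1/2$, and its refinement by a linear matrix inequality fails above $1/\sqrt2\approx0.707$. We prove a sufficient condition that contains diagonal Schur stability as a special case and passes both limits. It applies to networks without feedback whose activation functions are nondecreasing and 1-Lipschitz. Suppose the weights are drawn independently from a fixed nondegenerate distribution with mean zero and finite fourth moment, and scaled to a fixed spectral radius of at most $0.789$. Then, with probability tending to one as the reservoir grows, the ESP holds simultaneously for all input matrices and all inputs. The constant is within six percent of the best possible, since large Gaussian tanh reservoirs of spectral radius $0.83$ lose the ESP under a suitable constant input.

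*Keywords:* Echo state network; Spectral radius; Diagonally Schur stable; Random matrix; Gaussian comparison

## 1. Introduction

An echo state network (ESN) feeds a signal into a large random recurrent network, the reservoir, and learns only a readout of the reservoir state (Jaeger, 2001). For this to work, the state must be determined by the input history. This requirement is the echo state property (ESP). It can be studied for a particular input (Manjunath & Jaeger, 2013), but when the input is not known in advance one wants a guarantee that depends only on the internal weight matrix $W$.

Yildiz, Jaeger, and Kiebel (2012) showed by examples that a spectral radius $\rho(W)<1$ is no such guarantee. Their Theorem 4.1 states that the ESP holds for any input if $W$ is diagonally Schur stable. Equivalently, $\|TWT^{-1}\|<1$ for some nonsingular diagonal $T$, which is the condition of Buehner and Young (2006). Conditions from absolute stability theory also use the monotonicity of the sigmoid (Barabanov & Prokhorov, 2002; Revay, Wang, & Manchester, 2021). A recent form is the linear matrix inequality (LMI) of Gokhale, Proskurnikov, Kawano, and Bullo (2026).

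These conditions are conservative for random matrices. Zhang, Miller, and Wang (2012) quantified the factor of two between the singular value condition and the spectral radius condition. They also gave a probabilistic contraction estimate, which is not uniform over states and inputs. For Gaussian reservoirs, diagonal Schur stability fails above spectral radius $1/2$, and the LMI fails above $1/\sqrt2$ (Proposition 4.3).

Here we ask how far a random reservoir can be scaled before some input destroys the ESP. After fixing notation in Section 2, we show that large Gaussian tanh reservoirs have lost the ESP for some input at spectral radius $0.83$ (Section 3). Our main result, Theorem 4.1, extends the diagonal Schur condition and reaches spectral radius $0.789$, with probability tending to one, for every fixed centered weight distribution with finite fourth moment. Section 4 also gives a recipe and a version for leaky integrator ESNs. Section 5 discusses what remains open.

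The proof, given in the Appendix, treats the difference of two trajectories as a solution of a system of random equations, and shows that no growing solution exists. One tool is a version of the inequality of Gordon (1985) for several vectors. An inequality of this kind was obtained in arXiv:2612.20278 (2026), and we claim no novelty for that tool. The new steps are the resulting growth bound for arbitrary time-varying slopes and its extension to non-Gaussian weights with the same constant.

## 2. Echo state networks

We consider ESNs without output feedback,

$$x_{k+1}=f(Wx_k+W^{in}u_{k+1}),\qquad W\in\mathbb R^{N\times N}. \tag{1}$$

The function $f$ acts component-wise, and each component is nondecreasing and 1-Lipschitz, as $\tanh$ is. Inputs range over a compact set, and states over a compact set that (1) leaves invariant. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, a dot for the corresponding inner product, and $\|\cdot\|$ for the operator norm.

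**Definition 2.1** (*Echo state property*). The network has the ESP if any two left-infinite state sequences compatible with the same left-infinite input end in the same state. We say that $W$ has the ESP *for any input* if this holds for every input dimension, every $W^{in}$ and every compact input set.

The ESP is equivalent to the existence of a null sequence $(\delta_k)$ such that $|x_k-y_k|\le\delta_k$ for all pairs of forward trajectories with a common input (Yildiz et al., 2012, Theorem 2.1). Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$, and $\mathcal D_0$ the subset with entries in $\{0,1\}$. Two such trajectories satisfy

$$x_k-y_k=D_kW\cdots D_1W(x_0-y_0),\qquad D_j\in\mathcal D. \tag{2}$$

Uniform decay of these products therefore implies the ESP for any input.

**Definition 2.2** (*I.i.d. reservoir*). An i.i.d. reservoir is a matrix $\Xi=N^{-1/2}(\xi_{ij})_{i,j\le N}$, where the $\xi_{ij}$ are independent and have a common real distribution, not depending on $N$, with mean zero, variance one and finite fourth moment. In the Gaussian case we write $G$ for $\Xi$.

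This includes uniform weights, random signs, and their diluted versions with a fixed connection probability. "With high probability" means with probability tending to one as $N\to\infty$. We use the following limits in probability:

$$\|\Xi\|\to2,\qquad \rho(\Xi)\to1,\qquad \sup_{|t|\ge1+\epsilon}\bigl|v^\top\bigl((tI-\Xi)^{-1}-t^{-1}I\bigr)w\bigr|\to0. \tag{3}$$

Here $\epsilon>0$ is fixed, $t$ is complex, and $v,w$ are any deterministic unit vectors. The first limit is due to Yin, Bai, and Krishnaiah (1988). For the others see Tao (2013, Theorem 1.4 and Section 2).

## 3. Unstable fixed points in Gaussian echo state networks

We begin with a limit on what any sufficient condition can achieve. An input can switch neurons off by saturating them, and the remaining subnetwork may have a larger spectral radius than the whole.

**Theorem 3.1.** *With high probability there is $D\in\mathcal D_0$ with $\rho(DG)>1.205$. Consequently, let $f=\tanh$ and let $W$ be $G$ scaled to a fixed spectral radius of at least $0.83$. Then with high probability there is $W^{in}\in\mathbb R^{N\times1}$, depending on $W$, for which (1) with $u_k\equiv1$ does not have the ESP on $[-1,1]^N$.*

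The proof combines the conditioning technique of Bolthausen (2014), Gaussian rounding in the spirit of Goemans and Williamson (1995), and the outlier calculation of Tao (2013).

**Proof.** *A finite model.* Let $p_j,q_j$ ($0\le j\le n$) be the standard basis of $\mathbb R^{2n+2}$. Put

$$z_j=\tfrac{\sqrt3}2p_j+\tfrac12q_j,\qquad v_j=\tfrac12p_j+\tfrac{\sqrt3}2q_j,\qquad A=\sum_{j<n}(p_{j+1}z_j^\top+v_jq_{j+1}^\top).$$

Let $z=n^{-1/2}\sum_{j<n}z_j$ and $y=Az$. Since $Az_j=p_{j+1}+\frac12v_{j-1}$ for $0<j<n$, we have $z\cdot y\to3\sqrt3/4$ and $|y|^2\to7/4$ as $n\to\infty$. With $s=1/(\sqrt2\pi)$, the larger root $r$ of $|rz-\frac34y|=s|y|$ therefore tends to

$$\frac{9\sqrt3}{16}+\sqrt{\frac7{8\pi^2}-\frac9{256}}=1.2055\ldots$$

Fix $n$ such that $1.205<r<2$. The vectors $sy$ and $rz-\frac34y$ have equal length, so there are orthonormal $e_1,e_2$ with $s(e_1e_1^\top-e_2e_2^\top)y=rz-\frac34y$. The double cone

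$$\mathcal K=\{\zeta:|\zeta\cdot e_2|\le\tan(3\pi/8)\,|\zeta\cdot e_1|\}$$

has standard Gaussian measure $3/4$. For standard Gaussian $\zeta$, polar coordinates give

$$M:=\mathbb E[\zeta\zeta^\top1_{\mathcal K}(\zeta)]=\tfrac34I+s(e_1e_1^\top-e_2e_2^\top).$$

Thus $MAz=rz$ and $\|M\|<1$.

*Embedding the model in $G$.* Let $U\in\mathbb R^{N\times(2n+2)}$ and $\tilde G\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries. Let $\Pi_j$ and $\Pi'_j$ project onto the orthogonal complements of $\{Uz_i\}_{i<j}$ and $\{Uv_i\}_{i<j}$. Let $\hat z_j,\hat v_j$ be the normalizations of $\Pi_jUz_j,\Pi'_jUv_j$. Then we may take

$$G=B+\Pi'_n\tilde G\Pi_n,\qquad B=\sum_{j<n}\bigl(\Pi'_jUp_{j+1}\hat z_j^\top+\hat v_j(Uq_{j+1})^\top\Pi_{j+1}\bigr).$$

Indeed, given the columns $Up_i,Uq_i$ with $i\le j$, the matrix $\Pi'_j\tilde G\Pi_j$ is the sum of the three independent blocks

$$\Pi'_j\tilde G\hat z_j\hat z_j^\top,\qquad \hat v_j\hat v_j^\top\tilde G\Pi_{j+1},\qquad \Pi'_{j+1}\tilde G\Pi_{j+1}.$$

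The first two have the law of the two terms in the $j$th summand of $B$, so the claim follows by induction. Since $U^\top U\to I$, we have $\|B-UAU^\top\|\to0$ in probability.

*The outlying eigenvalue.* Let $S$ be the set of indices of the rows of $U$ that lie in $\mathcal K$, and let $D\in\mathcal D_0$ have support $S$. Then $|S|/N\to3/4$ and $U^\top DU\to M$. Write a subscript $S$ for principal submatrices. Given $U$, we can represent

$$G_S=B_S+E'G'E,\qquad E=((\Pi_n)_S)^{1/2},\qquad E'=((\Pi'_n)_S)^{1/2},$$

where $G'$ has independent $\mathcal N(0,1/N)$ entries. The matrices $E,E'$ differ from $I$ by bounded rank, and their inverses are bounded with high probability because $\|M\|<1$. Moreover,

$$tI-G_S=E'(tI-G'-F_t)E,\qquad F_t=tI-E'^{-1}(tI-B_S)E^{-1}.$$

The matrix $F_t$ is affine in $t$, with coefficients of bounded rank and norm that depend only on $U$. Applying (3) to $G'$, whose spectral radius tends to $\sqrt{3/4}$, gives uniformly on $1\le|t|\le2$

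$$\frac{\det(tI-G_S)}{\det(tI-G')}=\det(E'E)\det(I-F_t/t)+o(1)=\det(I-B_S/t)+o(1).$$

The limit is $\det(I-MA/t)$, which has an isolated zero at $r$. By Rouché's theorem, $\rho(DG)=\rho(G_S)>1.205$ with high probability.

*The input.* Since $0.83\cdot1.205>1$ and $\rho(G)\to1$, with high probability some $D'$ near $D$, with diagonal entries in $(0,1)$, has $\rho(D'W)>1$. Put $x^*_i=(1-D'_{ii})^{1/2}$ and $W^{in}=\operatorname{arctanh}(x^*)-Wx^*$. Then $x^*$ is a fixed point with Jacobian $D'W$, so it is unstable. The ESP would make it stable: the bound $\delta_k$ controls late times, and continuity controls the finitely many early ones. □

## 4. New sufficient conditions for random reservoirs

### 4.1. The standard ESN

The diagonal Schur condition asks that $TWT^{-1}$ lie in the open unit ball around zero. We show that the center of the ball may be moved to a random matrix, with a radius that shrinks slowly.

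For independent standard Gaussians $\zeta_1,\zeta_2$ and $v,w>0$, define

$$m(v,w)=\mathbb E\Bigl(\frac{\zeta_1^2}{2v}-\frac{\zeta_2^2}{2w}\Bigr)_+=\frac1\pi\Bigl[\Bigl(\frac1v-\frac1w\Bigr)\arctan\sqrt{\frac wv}+\frac1{\sqrt{vw}}\Bigr]. \tag{4}$$

The second expression follows by polar coordinates. With $\kappa=1/\sqrt2$, put

$$J(r)=r-\kappa-m(\kappa,2r-\kappa)\quad(r\ge\kappa),\qquad \Psi(\sigma)=\sigma J(1/\sigma),\qquad\Psi(0)=1. \tag{5}$$

We check in Appendix A.4 that $\Psi>0$ on $[0,0.789]$.

**Theorem 4.1.** *Let $\Xi$ be an i.i.d. reservoir. Fix $0\le\sigma\le0.789$ and $0\le\eta<\Psi(\sigma)$. There are $C<\infty$ and $\vartheta\in(0,1)$, depending only on $\sigma$ and $\eta$, such that the following holds with high probability. Whenever a matrix $W$ and a nonsingular diagonal matrix $T$ satisfy*

$$\|TWT^{-1}-\sigma\Xi\|\le\eta, \tag{6}$$

*we have*

$$\|T\,D_kW\cdots D_1W\,T^{-1}\|\le C\vartheta^k\qquad\text{for all }k\text{ and all }D_1,\dots,D_k\in\mathcal D. \tag{7}$$

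*In particular, every such $W$ has the echo state property for any input.*

The proof is in the Appendix. For $\sigma=0$ no randomness is involved, and the statement is Theorem 4.1 of Yildiz et al. (2012). For $\sigma>0$, both $W$ and $T$ may depend on $\Xi$.

**Corollary 4.2.** *Fix $0<\sigma\le0.789$ and let $W=\sigma\Xi/\rho(\Xi)$. With high probability $W$ has the ESP for any input, and $|x_k-y_k|\le C\vartheta^k|x_0-y_0|$ with $C$ and $\vartheta<1$ depending only on $\sigma$.*

**Proof.** By (3), $\|W-\sigma\Xi\|\to0$ in probability. Take $T=I$ and $\eta=\Psi(\sigma)/2$. □

*A recipe for large reservoirs*

(i) Draw the weights independently from a centered distribution with finite fourth moment.
(ii) Scale the matrix to a spectral radius of at most $0.789$.
(iii) Choose or train the input weights and biases freely.

A smaller spectral radius leaves room to modify the reservoir. For example, $\Psi(0.75)>0.044$, so at spectral radius $0.75$ the guarantee survives every perturbation of operator norm at most $0.044$.

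We now compare with the earlier conditions. Diagonal Schur stability requires a diagonal $P\succ0$ with $W^\top PW-P\prec0$. The LMI of Gokhale et al. (2026, Eq. (15)) requires $P\succ0$, a diagonal $Q\succ0$ and $0\le\lambda<1$ with

$$\begin{pmatrix}-\lambda^2P&W^\top Q\\QW&P-2Q\end{pmatrix}\preceq0. \tag{8}$$

**Proposition 4.3.** *Let $W$ be $G$ scaled to a fixed spectral radius $\sigma$. With high probability, $W$ is not diagonally Schur stable if $\sigma>1/2$, and (8) has no solution if $\sigma>1/\sqrt2$.*

**Proof.** Suppose a random matrix $B$ has norm bounded with high probability and a law invariant under orthogonal conjugation. Concentration on the sphere gives $\max_i|B_{ii}-N^{-1}\operatorname{tr}B|\to0$ in probability. So if $N^{-1}\operatorname{tr}B$ has a positive limit, all diagonal entries of $B$ are positive with high probability.

For $\sigma>1/2$, let $\Pi$ be the spectral projection of $W^\top W$ onto its eigenvalues above one. By the Marchenko–Pastur law, the observation applies to $B=W\Pi W^\top-\Pi$. Hence $\operatorname{tr}((W^\top PW-P)\Pi)=\operatorname{tr}(PB)>0$ for every diagonal $P\succ0$.

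Testing (8) on vectors $(x,x)$ gives $QW+W^\top Q-2Q\prec0$. For $\sigma>1/\sqrt2$, let $\Pi$ be the spectral projection of $(W+W^\top)/2$ onto its eigenvalues above one. By the semicircle law, the observation applies to $B=(W-I)\Pi$. Hence $\operatorname{tr}((QW+W^\top Q-2Q)\Pi)=2\operatorname{tr}(QB)>0$ for every diagonal $Q\succ0$, a contradiction. □

### 4.2. Leaky integrator ESNs

For $a,\Delta t>0$ with $a\Delta t\le1$, the discretized leaky integrator ESN is

$$x_{k+1}=(1-a\Delta t)x_k+\Delta t\,f(Wx_k+W^{in}u_{k+1}). \tag{9}$$

**Corollary 4.4.** *On the event of Theorem 4.1, the network (9) has the ESP for any input whenever $W/a$ satisfies (6).*

**Proof.** Let $V=W/a$. Following Rota and Strang (1960), define

$$|z|_*=\sup_{k\ge0}\ \sup_{D_j\in\mathcal D}\ \vartheta^{-k}|TD_kV\cdots D_1Vz|.$$

By (7) this is a norm, and $|DVz|_*\le\vartheta|z|_*$ for all $D\in\mathcal D$. A step of (9) multiplies a state difference by $(1-a\Delta t)I+a\Delta t\,DV$ for some $D\in\mathcal D$. It therefore contracts $|\cdot|_*$ by the factor $1-a\Delta t(1-\vartheta)<1$. □

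## 5. Discussion

Theorem 4.1 is an asymptotic statement about typical reservoirs. We give no numerical bound on the required size $N$, and the theorem does not replace (8) as a test for an arbitrary given matrix. It also does not cover reservoirs with a bounded number of connections per neuron.

Theorem 3.1 uses an input direction chosen against the reservoir. It is consistent with the point made by Yildiz et al. (2012) that a particular input may permit a spectral radius well above one.

For large reservoirs, with high probability:

- The ESP holds for any input up to spectral radius $0.789$, for every fixed centered weight distribution with finite fourth moment.
- For Gaussian weights, diagonal Schur stability fails above $0.5$, and the LMI (8) fails above $1/\sqrt2$.
- For Gaussian weights and tanh units, some input destroys the ESP from $0.83$ on.

We have not determined what happens between $0.789$ and $0.83$, nor whether the critical spectral radius converges as $N\to\infty$.

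## Appendix. Proof of Theorem 4.1

We first replace the matrix by Gaussian vectors (A.1) and bound a single time step of the resulting problem (A.2). We then add up the steps (A.3) and deduce the theorem (A.4).

### A.1. A comparison inequality

The following lemma is a variant of the matrix Gordon inequality of arXiv:2612.20278. We prove the form that we need. As in that paper, overlap matrices are made symmetric by the identities of Ghirlanda and Guerra (1998), an idea due to Panchenko (2018). The device of obtaining concentration at a maximizer over perturbation parameters is from Mourrat (2023).

**Lemma A.1.** *Fix $L$ and $M$. Let $N/2\le n\le N$, and let $G$ be an $n\times n$ matrix with independent $\mathcal N(0,1/N)$ entries. Let $\Sigma$ be a nonempty set with at most $e^{MN}$ elements, and let $a_k,b_k\in[0,1]$ for $1\le k\le L$. For $s\in\Sigma$, let $z_k(s)\in\mathbb R^n$ have length $a_k$. Let $\varphi_{s,k}:\mathbb R^n\to\mathbb R$ be $b_k$-Lipschitz, with bounded derivatives of all positive orders and $\|\nabla^2\varphi_{s,k}\|\le M$. Then*

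$$\mathbb E\min_s\sum_k\varphi_{s,k}(Gz_k(s))\ \ge\ \inf\,\mathbb E\min_s\sum_k\bigl[\varphi_{s,k}(a_kg_k)-b_k\,h_k\cdot z_k(s)\bigr]-o(1).$$

*The infimum is over joint laws in which each $g_k$ and $h_k$ is $\mathcal N(0,I_n/N)$ and the family $(g_k)$ is independent of the family $(h_k)$. The error depends only on $L,M,N$.*

**Proof.** Fix $\epsilon\in(0,1)$, and put $\beta=\epsilon^{-1/4}$ and $\nu=N^{-1/12}$. It suffices to obtain the error $O(\epsilon^{1/4})+O(\nu)$. Constants multiplying powers of $\epsilon$ will depend only on $L,M$. Those multiplying negative powers of $N$ may also depend on $\epsilon$. Let $Z(s)$ be the matrix with columns $z_k(s)$.

*Step 1: a common Gram matrix.* Divide $\Sigma$ into a bounded number of classes so that, in each class, $(Z^\top Z)^{1/2}$ is within $\epsilon$ of $Q^{1/2}$, where $Q$ is the Gram matrix of one member. Write $Z=V(Z^\top Z)^{1/2}$ with $V^\top V=I$. Replacing $Z$ by $VQ^{1/2}$ changes either side of the inequality by $O(\epsilon)$.

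By Gaussian concentration, the left side is at least the smallest of its values on the classes, minus $O(N^{-1/2})$. Restricting to a class can only increase the right side. We may therefore assume that $Z(s)^\top Z(s)=Q$ for all $s$.

*Step 2: two facts about overlaps.* Put $R(s,s')=Z(s)^\top Z(s')$ and $d=|R-R^\top|^2\le4L^2$.

First, there is $n_0=n_0(L,\epsilon)$ such that any list of $n_0$ configurations contains a pair with $d<\epsilon$. Indeed, for any $\ell$ and $\delta$, Ramsey's theorem gives in a sufficiently long list $2\ell$ configurations with $R(s^i,s^j)=R_0+O(\delta)$ for all $i<j$. Let $\bar Z,\bar Z'$ be the averages of the first and last $\ell$ matrices. All pairwise traces agree up to $O(\delta)$, so $|\bar Z-\bar Z'|^2=O(\delta+1/\ell)$. Thus $R_0=\bar Z^\top\bar Z'+O(\delta)$ is arbitrarily close to the symmetric matrix $\bar Z^\top\bar Z$.

Second, call a polynomial $K(R)$ *positive* if $K(Z^\top Z')$ is a positive semidefinite kernel in $(Z,Z')$. The polynomials $\operatorname{tr}RR^\top$ and $(\operatorname{tr}R)^2\pm\operatorname{tr}R^2$ are positive. Up to a factor, they are the inner products of the arrays $ZZ^\top$ and $(z_k\otimes z_l\pm z_l\otimes z_k)_{k,l}$. Sums and products of positive polynomials are positive, and $d=2\operatorname{tr}RR^\top-2\operatorname{tr}R^2$. Hence every polynomial in $d$ is a difference of two positive polynomials.

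Put $\epsilon_j=\epsilon(1+2/j)$. For $2\le j<n_0$, choose a continuous $\chi_j$ with values in $[0,1]$, equal to one on $[0,\epsilon_{j+1}]$ and zero on $[\epsilon_j,\infty)$. Approximate it on $[0,4L^2]$ by a polynomial within $\epsilon'$, where $2n_0^2\epsilon'<\epsilon^{n_0-1}$. Write each of these polynomials in $d$ as a difference of positive polynomials. Let $\mathcal P$ be the finite set of positive polynomials so obtained.

*Step 3: interpolation and concentration.* Let $\mathcal C$ be the compact convex set of positive semidefinite $L\times L$ matrices with diagonal $(b_k^2)$. For $t\in[0,1]$ and $B\in(1-t)\mathcal C$, let $\Gamma,H\in\mathbb R^{n\times L}$ have independent rows with laws $\mathcal N(0,Q/N)$ and $\mathcal N(0,B/N)$, independently of each other and of $G$. Put

$$Y(s)=\sqrt t\,GZ(s)+\sqrt{1-t}\,\Gamma,$$

with columns $y_k(s)$. Let $\Lambda(s)$ have columns $\nabla\varphi_{s,k}(y_k(s))$, and put $\Theta(s)=\Lambda(s)^\top\Lambda(s)$.

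Let $(\psi_i(s))_i$ list the entries of $\Theta(s)$ and, for each $K\in\mathcal P$, a further independent centered Gaussian field with covariance $K(R(s,s'))/N$. Define

$$\mathcal H(s)=-\sum_k\varphi_{s,k}(y_k(s))+H\cdot Z(s)+\nu\sum_ix_i\psi_i(s),\qquad F=\frac1{\beta N}\log\sum_se^{\beta N\mathcal H(s)}.$$

Write $\bar F(t,B,x)=\mathbb EF$. Brackets $\langle\cdot\rangle$ denote averages over independent samples $s^1,s^2,\dots$ with weights proportional to $e^{\beta N\mathcal H(s)}$. Set

$$\Phi(t)=\max_{B\in(1-t)\mathcal C,\ x}\bigl[\bar F(t,B,x)-|x-\mathbf1|^2\bigr].$$

Since $|\partial_{x_i}\bar F|\le\nu\,\mathbb E\max_s|\psi_i(s)|=O(\nu)$, the maximum is attained, every maximizer has $x=\mathbf1+O(\nu)$, and $\Phi$ is continuous. For bounded $x$, the function $F$ is $O(N^{-1/2})$-Lipschitz in the underlying standard Gaussians, so $\mathbb E|F-\bar F|=O(N^{-1/2})$.

From now on fix $t\in(0,1]$ and a maximizer $(B,x)$. Let $F_\pm$ denote $F$ with $x_i$ replaced by $x_i\pm\nu^3$. Maximality gives $\bar F_++\bar F_--2\bar F\le2\nu^6$. Put $\mu_i=(\bar F_+-\bar F_-)/(2\nu^4)$. Jensen's inequality and $e^{|v|}\le e^v+e^{-v}$ give

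$$\nu^4\langle|\psi_i-\mu_i|\rangle\le\frac{\log2}{\beta N}+\max_\pm\bigl(F_\pm-F\mp\nu^4\mu_i\bigr).$$

The right side has expectation at most $O(\nu^6)$, because $N^{-1/2}=\nu^6$. Therefore

$$\mathbb E\langle|\psi_i-\mu_i|\rangle=O(\nu^2). \tag{A.1}$$

*Step 4: the overlap is nearly symmetric.* Let $\psi$ be the field belonging to $K\in\mathcal P$. Let $\phi$ be a deterministic function of $s^1,\dots,s^j$ with $|\phi|\le1$, where $j<n_0$. With subscripts indicating samples, Gaussian integration by parts gives

$$\mathbb E\langle\phi\,\psi(s^1)\rangle=\beta\nu x_\psi\,\mathbb E\Bigl\langle\phi\Bigl(\sum_{l=1}^jK_{1l}-jK_{1,j+1}\Bigr)\Bigr\rangle.$$

Compare this with the case $\phi=1$, $j=1$, and use (A.1). Since $K_{11}=K(Q)$ is constant,

$$j\,\mathbb E\langle\phi K_{1,j+1}\rangle=\mathbb E\langle\phi\rangle\,\mathbb E\langle K_{12}\rangle+\sum_{l=2}^j\mathbb E\langle\phi K_{1l}\rangle+O(\nu). \tag{A.2}$$

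By linearity, (A.2) holds with $\chi_j(d)$ in place of $K$, up to a further error $2j\epsilon'$.

Let $\phi_j$ be the indicator that $d\ge\epsilon_j$ for all pairs among $s^1,\dots,s^j$, and put $p_j=\mathbb E\langle\phi_j\rangle$. We have $\phi_j\chi_j(d_{1l})=0$ for $2\le l\le j$, and $\mathbb E\langle\chi_j(d_{12})\rangle\le1-p_2$. A union bound and (A.2) give

$$p_{j+1}\ge p_j-j\,\mathbb E\langle\phi_j\chi_j(d_{1,j+1})\rangle\ge p_2p_j-2j\epsilon'-O(\nu).$$

By Step 2, $p_{n_0}=0$. Hence $p_2^{n_0-1}\le2n_0^2\epsilon'+O(\nu)$, and $p_2\le\epsilon$ for large $N$. It follows that

$$\mathbb E\langle|R_{12}-R_{12}^\top|\rangle=O(\sqrt\epsilon). \tag{A.3}$$

*Step 5: the derivative.* Increase the diagonal of $\mathbb E\langle\Theta\rangle$ to obtain $C\in\mathcal C$ with $C\succeq\mathbb E\langle\Theta\rangle$. By convexity, $B+\delta C\in(1-t+\delta)\mathcal C$ for $0\le\delta\le t$.

The cross-covariance of a row of $Y(s)$ with the same row of $Y(s')$ is $(tR(s,s')+(1-t)Q)/N$. For $s=s'$ it does not depend on $t$. The gradient of $\mathcal H(s)$ in $Y(s)$ is $-\Lambda(s)+O(\nu)$. The Gaussian interpolation formula therefore gives

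$$\frac{d}{d\delta}\bar F(t-\delta,B+\delta C,x)\Big|_{0+}=\frac\beta2\,\mathbb E\bigl\langle(Q-R_{12})\cdot(C-\Lambda_1^\top\Lambda_2)\bigr\rangle+O(\nu).$$

By (A.3), we may replace $Q-R_{12}$ by its symmetric part $\Delta=\frac12(Z_1-Z_2)^\top(Z_1-Z_2)\succeq0$, at a cost $O(\beta\sqrt\epsilon)$. Furthermore,

$$\Delta\cdot\Lambda_1^\top\Lambda_2\le\tfrac12\,\Delta\cdot(\Theta_1+\Theta_2),$$

and $\Theta$ concentrates at $\mathbb E\langle\Theta\rangle\preceq C$ by (A.1). So the derivative is at least $-O(\epsilon^{1/4})-O(\nu)$.

Thus the upper left Dini derivative of $\Phi$ is at most $O(\epsilon^{1/4})+O(\nu)$, uniformly on $(0,1]$. The same bound follows for $\Phi(1)-\Phi(0)$. Finally, $F$ differs from $\max_s\mathcal H(s)$ by at most $M/\beta$, and the perturbation contributes $O(\nu)$ in expectation. Up to these errors, $-\Phi(1)$ is the left side of the lemma and $-\Phi(0)$ is at least the infimum on the right. □

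### A.2. One time step

Differentiating (4) gives

$$\partial_wm(v,w)=\frac1{\pi w^2}\Bigl[\arctan\sqrt{\frac wv}-\frac{\sqrt{vw}}{v+w}\Bigr]=\frac2\pi\sqrt{\frac vw}\int_0^1\frac{t^2\,dt}{(v+wt^2)^2}. \tag{A.4}$$

So $m$ is increasing and concave in $w$, and $\partial_wm\le1/(2w^2)$.

In the next lemma, $\theta$ measures the part of the randomness that need not be Gaussian.

**Lemma A.2.** *Fix $\bar r$ and $M$. Let $r\in[\kappa,\bar r]$, $\alpha,\theta\in[0,1]$ and $n\le N$. Suppose $g,h\in\mathbb R^n$ are such that the pairs $\sqrt N(g_i,h_i)$ are independent copies of $\sqrt{1-\theta}\,\zeta+\omega$. Here $\zeta$ is standard Gaussian in $\mathbb R^2$, and $\omega$ is independent of $\zeta$ and centered, with covariance $\theta I$ and $\mathbb E|\omega|^4\le M$. Then, uniformly in these data,*

$$\mathbb E\min_{D,z}\bigl[\alpha|Dg-rz|-h\cdot z\bigr]+r(1-\alpha^2)\ \ge\ J(r)+\kappa(1-\alpha^2)-\frac{\kappa\theta}2-o(1),$$

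*where the minimum is over $D\in\mathcal D_0$ and $z=Dz$ with $|z|=\alpha$.*

**Proof.** Put $\gamma=1-\kappa/r\in[0,1)$. For $a>0$ let $b=2\gamma-a$, so that $ab\le\gamma^2<1$. Completing the square gives, for real $x,y,w$,

$$\frac{(x-w)^2}{2a}-\frac b2w^2-yw\ \ge\ -q_a(x,y),\qquad q_a(x,y)=\frac{bx^2+2xy+ay^2}{2(1-ab)}.$$

Apply this to $(g_i,h_i,rz_i)$ and sum over the support of $D$. We obtain

$$\frac{|Dg-rz|^2}{2a}+\frac a2r^2\alpha^2-r\,h\cdot z\ \ge\ \gamma r^2\alpha^2-\sum_iq_a(g_i,h_i)_+.$$

Taking the infimum over $a$ and dividing by $r$ yields

$$\alpha|Dg-rz|-h\cdot z\ \ge\ (r-\kappa)\alpha^2-\frac1r\sup_{a>0}\sum_iq_a(g_i,h_i)_+. \tag{A.5}$$

The matrix of $2q_a$ is the inverse of $\left(\begin{smallmatrix}-a&1\\1&-b\end{smallmatrix}\right)$. Hence $q_a$ has eigenvalues

$$\frac1{2(p-\gamma)},\qquad-\frac1{2(p+\gamma)},\qquad\text{where }p=\sqrt{1+(a-\gamma)^2}\ge1.$$

These forms lie in a bounded set depending only on $\bar r$. Chebyshev's inequality on a finite net of that set shows that the supremum in (A.5) has expectation at most $\sup_a\mathbb E\,q_a(\sqrt{1-\theta}\,\zeta+\omega)_++o(1)$.

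In its eigenbasis write $q_a=X_1^2-X_2^2$, so that $(q_a)_+=X_1^2-\min(X_1^2,X_2^2)$. Given $\omega$, the variables $X_1,X_2$ are independent Gaussians. Their absolute values are stochastically at least as large as when $\omega=0$. Therefore

$$\mathbb E(q_a)_+\le(1-\theta)\,m(p-\gamma,p+\gamma)+\frac\theta{2(p-\gamma)}.$$

Since $\gamma\ge0$, each factor in the explicit formula (4) is nonnegative and nonincreasing in $p$. So the bound is largest at $p=1$. After division by $r$ it then equals

$$(1-\theta)\,m(\kappa,2r-\kappa)+\theta\kappa\ \le\ m(\kappa,2r-\kappa)+\kappa\theta/2.$$

Here we used $1/(2\kappa)=\kappa$ and $m(\kappa,2r-\kappa)\ge m(\kappa,\kappa)=2\kappa/\pi>\kappa/2$. Substitution into (A.5) proves the lemma. □

### A.3. Many time steps

Extend $J$ by $J(r)=J(\kappa)+r-\kappa$ for $0\le r<\kappa$. A *chain* consists of unit vectors $z_0,\dots,z_L$, matrices $D_1,\dots,D_L\in\mathcal D_0$ with $D_kz_k=z_k$, and numbers $r_1,\dots,r_L\in[0,\bar r]$. Call $\Xi$ *regular* if its entry distribution is the image of a standard Gaussian under a bounded Lipschitz function.

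**Proposition A.3.** *Fix $L$ and $\bar r\ge\kappa$, and let $\Xi$ be regular. With high probability every chain satisfies*

$$\sum_{k=1}^L|D_k\Xi z_{k-1}-r_kz_k|\ \ge\ \sum_{k=1}^LJ(r_k)-5. \tag{A.6}$$

We separate large coordinates from small ones, as is customary in random matrix theory (e.g. Rudelson & Vershynin, 2008). Large coordinates at time $k$ make the fields at times $k\pm1$ non-Gaussian. The term $\kappa(1-\alpha^2)$ in Lemma A.2 pays for both of these losses.

**Proof.** Raising an $r_k<\kappa$ to $\kappa$ increases the left side by at most $\kappa-r_k$, and the right side by exactly that amount. So assume all $r_k\ge\kappa$.

*Step 1: large coordinates.* Let $\delta\in(0,1/2)$ be a constant chosen below. Let $S$ consist of the $\lfloor\delta N\rfloor$ indices with the largest values of $\sum_kz_{k,i}^2$. Write $z_k=z_k'+\tau_kt_k$, where $t_k$ is a unit vector supported on $S$, $\tau_k\ge0$, and $z'_k$ is supported on $S^c$. Let $D'_k$ be $D_k$ with the entries in $S$ set to zero. Then

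$$|z'_k|=\alpha_k:=\sqrt{1-\tau_k^2},\qquad\|z'_k\|_\infty^2\le\frac{L+1}{\delta N},\qquad D'_kz'_k=z'_k\quad(k\ge1\text{ in the last condition}). \tag{A.7}$$

For every vector $v$, the Cauchy–Schwarz inequality gives $|v|\ge\alpha_k|v_{S^c}|-\tau_k\,t_k\cdot v$. Since $D_k$ fixes $\tau_kt_k$, the left side of (A.6) is at least

$$\sum_{k=1}^L\bigl[\alpha_k|D'_k\Xi z_{k-1}-r_kz'_k|+r_k\tau_k^2-\tau_k\,t_k\cdot\Xi z_{k-1}\bigr]. \tag{A.8}$$

Round each $t_k$ to a net of the unit sphere of $\mathbb R^S$, and each $r_k$ to a finite grid in $[\kappa,\bar r]$. Round $\alpha_k$ down to a finite grid, shrinking $z'_k$ and adjusting $\tau_k$ accordingly. This preserves (A.7). On the event $\|\Xi\|\le3$, a mesh depending only on $L,\bar r$ changes the difference between (A.8) and $\sum J(r_k)$ by at most $1$.

Call the rounded data $(S,(t_k),(\alpha_k),(r_k))$ a *profile*. For large $N$ there are at most $e^{c(\delta)N}$ profiles, where $c(\delta)\to0$ as $\delta\to0$.

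For a fixed profile, let $Y$ be the minimum of (A.8) over all $(z'_k,D'_k)$ satisfying (A.7). It is a $2L$-Lipschitz function of $\Xi$. Regularity and Gaussian concentration give $\mathbb P(Y<\mathbb EY-1)\le e^{-c_1N}$, with $c_1>0$ independent of $\delta$. Choose $\delta$ with $c(\delta)<c_1$. By a union bound, it remains to show, uniformly over profiles and for large $N$, that

$$\mathbb EY\ge\sum_kJ(r_k)-3. \tag{A.9}$$

*Step 2: passage to a Gaussian matrix.* Let $\Xi'$ be the $S^c\times S^c$ block of $\Xi$, and put

$$\omega_k=(\Xi t_k)_{S^c},\qquad\omega'_k=(\Xi^\top t_k)_{S^c}.$$

The matrix $\Xi'$ and the families $(\omega_k)$, $(\omega'_k)$ are independent, because they use disjoint blocks of $\Xi$. Each of these vectors has i.i.d. centered coordinates with variance $1/N$ and fourth moment $O(N^{-2})$. The terms $t_k\cdot\Xi t_{k-1}$ in (A.8) have mean zero and play no part in the minimization, so we omit them.

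Fix $\epsilon>0$. For each choice of the $D'_k$, restrict the $z'_k$ to $\epsilon$-nets inside the sets (A.7). This leaves $e^{O_\epsilon(N)}$ configurations $s$. Replace the Euclidean norm by

$$|w|_\epsilon=\Bigl(\epsilon^2+\frac1{\epsilon^2N}\sum_i\tanh^2(\epsilon\sqrt N\,w_i)\Bigr)^{1/2}.$$

This function is 1-Lipschitz, its Hessian has norm $O(1/\epsilon)$, and its $j$th derivative in one coordinate is $O_\epsilon(N^{j/2-1})$ for $1\le j\le3$. From $|x-\tanh x|\le x^2$ we also get

$$|w|-\epsilon\Bigl(N\sum_iw_i^4\Bigr)^{1/2}\le|w|_\epsilon\le|w|+\epsilon. \tag{A.10}$$

Hence $\mathbb EY\ge\mathbb E\min_s\sum_k\varphi_{s,k}(\Xi'z'_{k-1})-O(\epsilon)$, where

$$\varphi_{s,k}(y)=\alpha_k\bigl|D'_k(y+\tau_{k-1}\omega_{k-1})-r_kz'_k\bigr|_\epsilon+r_k\tau_k^2-\tau_k\,\omega'_k\cdot z'_{k-1}.$$

Condition on $(\omega_k)$ and $(\omega'_k)$. We may replace $\Xi'$ by a Gaussian matrix at a cost $o(1)$, by Lindeberg's method (Chatterjee, 2006). To see this, replace the minimum by $-(\beta N)^{-1}\log\sum_s\exp(-\beta N\,\cdot)$, at a cost $O_\epsilon(1/\beta)$. By (A.7), the first three derivatives of $\varphi_{s,k}(\Xi'z'_{k-1})$ in any one entry of $\Xi'$ are $O_\epsilon(1/N)$. The third derivative of the smoothed minimum is then $O_{\epsilon,\beta}(1/N)$. We exchange at most $N^2$ entries with matching first two moments and third absolute moments $O(N^{-3/2})$, for a total error $O_{\epsilon,\beta}(N^{-1/2})$. Now let $N\to\infty$ and then $\beta\to\infty$.

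*Step 3: separation of the time steps.* Apply Lemma A.1 conditionally, with the vectors $z'_{k-1}$ and with $a_k=\alpha_{k-1}$, $b_k=\alpha_k$. Put

$$\tilde g_k=\alpha_{k-1}g_k+\tau_{k-1}\omega_{k-1},\qquad\tilde h_k=\alpha_kh_k+\tau_k\omega'_k.$$

The expression to be minimized becomes

$$\sum_{k=1}^L\bigl[\alpha_k|D'_k\tilde g_k-r_kz'_k|_\epsilon+r_k\tau_k^2-\tilde h_k\cdot z'_{k-1}\bigr].$$

By (A.7), (A.10) and the fourth moment bounds, returning to the Euclidean norm costs $O(\epsilon)$ in expectation. The constant may depend on $\delta$, which is already fixed.

Let $\tilde h_{L+1}$ be a further independent $\mathcal N(0,I/N)$ vector, and put $\tau_{L+1}=0$. Replacing $\tilde h_k\cdot z'_{k-1}$ by $\tilde h_{k+1}\cdot z'_k$ changes the sum by at most $|\tilde h_1|+|\tilde h_{L+1}|$, whose expectation is at most $2$.

We can now minimize each summand separately. The $k$th involves only $(\tilde g_k,\tilde h_{k+1})$, whose law does not depend on the coupling in Lemma A.1. The two vectors are independent. They satisfy the hypothesis of Lemma A.2 with $\theta=\max(\tau_{k-1}^2,\tau_{k+1}^2)$, after any excess Gaussian variance is included in $\omega$. Therefore

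$$\mathbb EY\ge\sum_{k=1}^L\Bigl[J(r_k)+\kappa\tau_k^2-\frac\kappa2(\tau_{k-1}^2+\tau_{k+1}^2)\Bigr]-2-O(\epsilon)-o(1).$$

The terms containing $\tau$ add up to at least $-\kappa\tau_0^2/2\ge-1/2$. Taking $\epsilon$ small proves (A.9). □

### A.4. Completion of the proof

For $\sigma=0$, (7) follows from submultiplicativity of the norm. Let $\sigma>0$.

*The function $J$.* By (A.4), $J$ is convex on $[\kappa,\infty)$, and

$$J'(r)\ge1-(2r-\kappa)^{-2}>2/3\qquad\text{for }r\ge5/4.$$

At $r=1/0.789>1.26742$, formula (4) gives $m(\kappa,2r-\kappa)=0.55996\ldots<0.56$. Since $\kappa<0.70711$, we have $J(r)>0$ there. Hence $\Psi>0$ on $[0,0.789]$.

Put $c=J'(1/\sigma)/\sigma$, so that $c>5/6>\kappa$. We claim that

$$J(r)\ge J(1/\sigma)+c\log(\sigma r)\qquad\text{for all }r>0. \tag{A.11}$$

For $r\ge\kappa$, this follows from convexity and $\sigma r-1\ge\log(\sigma r)$. On $(0,\kappa]$, the function $J(r)-c\log r$ has derivative $1-c/r<0$, so the inequality extends to this interval.

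*Reduction to regular weights.* Write $\xi_{ij}=\phi_0(\zeta_{ij})$ with independent standard Gaussians $\zeta_{ij}$. Bounded Lipschitz functions are dense in Gaussian $L^2$. So for any $\epsilon>0$ there is such a function $\phi$, with mean zero and variance one, within $L^2$ distance $\epsilon$ of $\phi_0$.

The regular reservoir built from $\phi$ differs from $\Xi$ by a matrix with centered i.i.d. entries and finite fourth moment. By (3), that difference has norm at most $3\epsilon$ with high probability. After replacing $\eta$ by $(\eta+\Psi(\sigma))/2$, we may therefore assume that $\Xi$ is regular.

*Decay of the products.* Put $\bar r=4/\sigma$, and choose $L$ such that

$$L\,(\Psi(\sigma)-\eta)/\sigma\ge5+c\log2.$$

Work on the event that $\|\Xi\|\le3$ and Proposition A.3 holds. Diagonal matrices commute, so we may replace $W$ by $TWT^{-1}$ and assume $T=I$. Then $\|W\|\le4$.

Take $D_1,\dots,D_L\in\mathcal D_0$ and a unit vector $z_0$ with $D_LW\cdots D_1Wz_0\ne0$. Define unit vectors $z_k$ and numbers $r_k\in(0,\bar r]$ by

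$$D_kWz_{k-1}=\sigma r_kz_k.$$

This is a chain, and (6) gives $|D_k\Xi z_{k-1}-r_kz_k|\le\eta/\sigma$. By (A.6) and (A.11),

$$\frac{L\eta}\sigma\ \ge\ \frac{L\Psi(\sigma)}\sigma+c\log\prod_{k=1}^L(\sigma r_k)-5.$$

Consequently $|D_LW\cdots D_1Wz_0|=\prod_k(\sigma r_k)\le1/2$.

The norm of the product is convex in each $D_k$, so $\|D_LW\cdots D_1W\|\le1/2$ for all $D_k\in\mathcal D$. Splitting a longer product into blocks of length $L$ gives (7), with $\vartheta=2^{-1/L}$ and $C=2\cdot4^L$. By (2), the ESP holds for any input. □
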